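# Meta-induction without Averaging or Chance: What a Single Predictor Can Guarantee in Every World

Claude

*Autonomous unpublished manuscript*

The optimality justification of induction relies on a meta-inductivist who averages, randomizes, or shares her success with a collective. This article shows what she can guarantee without these devices. There is a deterministic strategy which imitates one method at a time and has the following property, in every world, for every normalized loss function and every countable pool of accessible methods. If the success rate of some method has lower limit $s$, then hers has lower limit at least $s^4$, and for each $\varepsilon>0$ it is at least $s-\varepsilon$ at almost all times (in logarithmic density). No strategy achieves a smaller exponent for all finite pools, even with binary events. A variant secures the fraction $\rho^2$ of the lower limit of every method whose lower limit exceeds $\rho$ times its upper limit. This factor is also best possible, already with three-valued events. In particular, a single deterministic predictor can come within any prescribed $\varepsilon$ of every accessible method whose success rate converges, whatever the other methods do. She cannot achieve $\varepsilon=0$.

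## 1. Introduction and Basic Notions

The inferences that troubled Hume end in a definite expectation: this bread will nourish. In this article I ask whether a *single* person who has to commit herself to such *categorical* predictions can justify her method without assuming anything about the world.

I use the notation of Schurz (2008). At each time $n=1,2,\ldots$ an event $e_n$ occurs, for which every player $P$ has delivered a prediction $p_n(P)$. Events and predictions may belong to any sets. A *normalized loss function* $l$ takes values in $[0,1]$, and the *score* of a prediction is $1-l(p_n(P),e_n)$. No convexity is assumed. The *absolute success* $a_n(P)$ is the sum of $P$'s first $n$ scores, and the *success rate* is $\mathrm{suc}_n(P):=a_n(P)/n$. In a *binary* game, events and predictions lie in $\{0,1\}$, and in a *three-valued* game in $\{0,1,2\}$. In both, a correct prediction scores 1 and any other scores 0.

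Section 2 explains the problem and Section 3 fixes the standard of success. Section 4 proves the main theorem. Sections 5 and 6 show that its constants cannot be improved, and Section 7 adds short-run bounds for finite pools.

## 2. The Best Alternative Approach and Its Gap

Reichenbach (1938, 358–359; 1949, sec. 91) held that induction will work if any method works. Should a clairvoyant be reliable, induction applied to his record will disclose this. Skyrms (1975, Chapter III.4) objected that discovering someone's success is not the same as sharing it.

Schurz (2008) met this objection for real-valued predictions with convex loss. Drawing on Cesa-Bianchi and Lugosi (2006), he showed that a weighted average of finitely many accessible methods approximates the currently best success rate in every world. For categorical predictions there is no such strategy. A demon can make every prediction of a deterministic player false, while one of the two constant binary predictors is right at least half the time (Cover 1965). The known responses all have a price.

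- *Randomization* (Hannan 1957; Schurz 2019) requires that events be independent of the player's random choices. This is an assumption about the unobserved, which a Humean need not grant.
- A *collective* can be approximately optimal in its mean success (Schurz 2008, Theorem 5), but any given member may always be wrong.
- *Weighted majority* voting makes about twice as many binary errors as the best method (Littlestone and Warmuth 1994). This secures $2s-1$ against a method with success $s$, and nothing if $s\le 1/2$.
- Schurz's strategies that *imitate one favorite* come with guarantees which either require that the leading methods eventually stay in the lead, or disregard methods that perform worse when followed (2008, Theorems 1–3).

The demon argument, however, compares the player with whoever happens to lead at the moment. It does not show that any one method *keeps* a positive success rate, and Reichenbach's claim concerned methods that do. Schurz (2008, sec. 5) asserts that $k$ systematic deceivers, who err exactly when imitated, reach a limit success of $(k-1)/k$ against any player who imitates them in turn. But this depends on how she takes turns. Against the strategy constructed below, a demon who holds her success at zero must let the success rate of *every* accessible method fall arbitrarily close to zero again and again.

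The closest technical precedents concern learning in reactive environments. De Farias and Megiddo (2006) follow experts for stretches of growing length. Ryabko and Hutter (2008) enumerate hypotheses and try those promising a higher value, and I borrow this idea. Their theorem on limiting success assumes that the world belongs to a given countable class in which losses can be recovered in sublinear time. Oesterheld, Demski, and Conitzer (2023) construct deterministic agents who test promises. Their payoff guarantees concern options whose rewards, when taken, are bounded below round by round or are suitably random. My main theorem places no condition on the world, and refers only to the ordinary success rates of the methods.

## 3. Prediction Games and Long-Run Success

A *prediction game*, or possible world, consists of:

1. An arbitrary sequence of events.
2. A finite or countably infinite list of *rivals* $P_1,P_2,\ldots$ with arbitrary sequences of predictions.
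3. A player $X$ whose *strategy* determines her prediction from the past events and the past and present predictions of the rivals.

All strategies are deterministic. Hence "in every game" covers worlds in which events and rivals react to $X$ with full foreknowledge. A *one-favorite* strategy selects a rival on the basis of the past alone and copies his prediction.

The *lower* and *upper success* of a player are
$$\mathrm{low}(P):=\liminf_{n\to\infty}\mathrm{suc}_n(P),\qquad \mathrm{up}(P):=\limsup_{n\to\infty}\mathrm{suc}_n(P).$$
Lower success is the level which a method eventually keeps, and it will be my standard of comparison. The demon argument shows that neither upper success nor the rate of the momentary leader could serve.

**Definition.** Steadiness: For $0\le\rho<1$, a rival $P$ is *$\rho$-steady* iff $\mathrm{low}(P)>\rho\cdot\mathrm{up}(P)$.

Every rival with positive lower success is 0-steady. A rival whose success rate has a positive limit is $\rho$-steady for every $\rho<1$.

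A success rate can change appreciably only while the elapsed time is multiplied by some factor. It is therefore natural to give equal weight to each doubling of experience.

**Definition.** Almost All Times: The *weight* of a set $A$ of times is $\sum_{n\in A}1/n$. A statement holds *at almost all times* iff the times up to $N$ at which it fails have weight $o(\ln N)$.

## 4. The Aspiring Meta-inductivist and Her Guarantee

Fix a rational $\rho\in[0,1)$ and put
$$c(q):=\max(q,\rho),\qquad f(q):=q\cdot c(q).$$
A *conjecture* is a triple $(i,q,N)$, where $P_i$ is a rival, $q\in(0,1)$ is rational, and $N\ge1$. It asserts that
$$q(n+1)\le a_n(P_i)\le \frac{q}{c(q)}\,n\qquad\text{for all } n\ge N. \tag{1}$$
I call $q$ its *level*. Roughly, it says that the success rate of $P_i$ will stay between $q$ and $q/\rho$. For $\rho=0$ the upper bound is vacuous.

Enumerate the conjectures as $H_1,H_2,\ldots$, in the manner of Gold (1967). A conjecture is *refuted* once one of its inequalities has failed. The conjecture $H_h=(i,q,N)$ is *live* at time $t$ iff $h\le t$, $N\le t$, and it has not been refuted by time $t$. To rely on a live conjecture is to project a feature of a method's record into the future.

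The *aspiring meta-inductivist* $\mathrm{MI}_\rho$ divides time into *terms*. A term beginning at $t$ covers rounds $t+1,\ldots,t'$, and the next begins at $t'$. Each term has an *aspiration* $\alpha$. She imitates $P_1$ in round 1 and begins her first term at $t=1$ with $\alpha=0$.

**Definition.** The Strategy $\mathrm{MI}_\rho$: Suppose a term begins at $t$ with aspiration $\alpha$. Let $L$ be the number of binary digits of $t$, and $D$ the number of binary digits of $L$.

- (a) She selects the first live conjecture whose level is at least $\alpha+2/D$. She imitates its rival until the conjecture is refuted or the deadline $t\cdot D\cdot 2^{\lceil L^{\alpha/2}\rceil}$ is reached.
- (b) If there is no such conjecture, the term lasts one round, in which she imitates the presently most successful $P_i$ with $i\le t$ (the first, in case of ties).
- (c) The term is *completed* if its deadline is reached with the conjecture unrefuted. The next aspiration is then $\alpha+1/D$. In all other cases the term has *failed*, and the next aspiration is $f(\alpha)\cdot t/(t+1)$.

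This is a one-favorite strategy. It consults finitely many rivals at a time, and it is computable from the observed scores when these are rational.

**Theorem 1.** In every prediction game, with any normalized loss function, the following hold for every $\rho$-steady rival $P$, where $s:=\mathrm{low}(P)$.

1.1. Lower success: $\mathrm{low}(\mathrm{MI}_\rho)\ge f(f(s))\ge\max(s^4,\rho^2s)$.

1.2. Almost all times: for every $\varepsilon>0$, $\mathrm{suc}_n(\mathrm{MI}_\rho)\ge s-\varepsilon$ at almost all times $n$.

In particular, $\mathrm{MI}_0$ satisfies both claims with respect to *every* rival.

The idea is as follows. A single term can lower her guaranteed rate from $\alpha$ to about $f(\alpha)$, but no further. Eventually terms fail only when she aspires to about $s$ or more. At worst, then, a failure takes her from $s$ to $f(s)$, and the following term takes her to $f(f(s))$ before she recovers. The number of rivals plays no role. Three lemmas make this precise.

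**Lemma 1.** If a term begins at $t$ with aspiration $\alpha$, then $\alpha<1$ and $\alpha\le\mathrm{suc}_t(\mathrm{MI}_\rho)$. For every round $n$ of the term,
$$\mathrm{suc}_n(\mathrm{MI}_\rho)\ge f(\alpha)\cdot t/(t+1). \tag{2}$$
If the term uses a conjecture of level $q$, then also
$$\mathrm{suc}_n(\mathrm{MI}_\rho)\ge q-t/n. \tag{3}$$

*Proof:* We use induction on terms. The claims about $\alpha$ hold for the first term. Assume them for the present one. In case (b), inequality (2) is immediate.

In case (a), the conjecture is unrefuted at times $t$ and $n-1$. Hence $a_t(P_i)\le qt/c(q)$ and $a_n(P_i)\ge a_{n-1}(P_i)\ge qn$. Since she earns what $P_i$ earns during the term,
$$a_n(\mathrm{MI}_\rho)\ge \alpha t+q\cdot\max\bigl(0,\;n-t/c(q)\bigr).$$
This gives (3), because $q/c(q)\le1$. Since $q\ge\alpha c(q)$, it also gives
$$a_n(\mathrm{MI}_\rho)\ge\alpha t+\alpha c(q)\bigl(n-t/c(q)\bigr)=\alpha c(q)\,n\ge f(\alpha)\,n,$$
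and so (2).

After a failed term, the claims about the next aspiration follow from (2) and $f(\alpha)\le\alpha$. At the end of a completed term we have $n\ge Dt$, so by (3) her rate is at least $q-1/D\ge\alpha+1/D$. Moreover $\alpha+1/D<q<1$. QED

**Lemma 2.** Let a run of consecutive completed terms begin at a sufficiently large time $t$, with digit numbers $L$ and $D$. Then it has at most $D$ terms, and each begins at a time with between $L$ and $2L$ digits. In particular, infinitely many terms fail.

*Proof:* A completed term beginning at a time with at most $2L$ digits raises the aspiration by at least $1/(D+1)$. It adds at most $\sqrt{2L}+D+2$ digits to the time. For large $L$ we have $(D+1)(\sqrt{2L}+D+2)\le L$. So the first $D+1$ terms of the run, as far as they exist, begin at times with at most $2L$ digits. If all of them existed, the aspiration would reach 1, contrary to Lemma 1. QED

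**Lemma 3.** Let $P$ be $\rho$-steady and $0<z<\mathrm{low}(P)$. Then only finitely many terms with aspiration at most $z$ fail.

*Proof:* Choose a rational $q$ with $\max(z,\rho\cdot\mathrm{up}(P))<q<\mathrm{low}(P)$. For large $N$, statement (1) is true of $P$. Let $H_h$ be this conjecture. At all sufficiently late times it is live and $q\ge z+2/D$. Thus every late term with aspiration at most $z$ uses one of $H_1,\ldots,H_h$. If such a term fails, its conjecture is refuted and is never live again. This can happen fewer than $h$ times. QED

*Proof (Theorem 1.1):* Fix $0<z<s$. By Lemma 2 there are infinitely many failed terms, and by Lemma 3 all late ones have aspiration above $z$. They therefore set the next aspiration to at least $f(z)-o(1)$. Completed terms only raise it. So the aspirations have lower limit at least $f(z)$.

Since $f$ is continuous and increasing, (2) gives $\mathrm{low}(\mathrm{MI}_\rho)\ge f(f(z))$. Now let $z$ tend to $s$. The remaining inequality follows from $f(q)\ge q^2$ and $f(q)\ge\rho q$.

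*Proof (Theorem 1.2):* Fix $0<x<y<z<s$, and call a time *bad* if her success rate is then below $x$. We show that the bad times up to $N$ have weight $o(\ln N)$. Finitely many terms may be ignored.

A completed term has weight
$$(\ln2)\,L^{\alpha/2}+\ln D+O(1). \tag{4}$$
This tends to infinity. Hence the number $C(N)$ of terms completed by time $N$ is $o(\ln N)$.

Case 1, terms with $\alpha<y$: By Lemma 3, a late term of this kind lies in a maximal run of completed terms. The run is finite and is followed by a failed term, whose aspiration exceeds $z$. Since the increments $1/D$ tend to zero, the last term of the run has aspiration above $(y+z)/2$.

Let $L$ and $D$ belong to the beginning of the run. By Lemma 2 and (4), its terms with $\alpha<y$ have total weight $O(DL^{y/2})$. Its last term has weight at least $(\ln 2)L^{(y+z)/4}-O(1)$. As $D=O(\ln L)$, the terms with $\alpha<y$ make up a vanishing fraction of the weight of the run. At most one run is unfinished at time $N$, and it contributes $O(DL^{y/2})=o(\ln N)$. So all times up to $N$ in terms with $\alpha<y$ have weight $o(\ln N)$.

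Case 2, terms with $\alpha\ge y$: Such a term either has only one round, or by (3) its bad times satisfy $n<t/(y-x)$. Either way its bad times have bounded weight. It remains to count the terms containing a bad time.

By (2), a late term containing a bad time has $\alpha^2\le f(\alpha)<y$. Consider a run of consecutive failed terms. Once $\alpha<\sqrt y$, each failure multiplies $\alpha$ by at most $\max(\sqrt y,\rho)<1$. But late failed terms have $\alpha>z$. So the number of terms with $\alpha<\sqrt y$ in each such run is bounded by a constant. Up to time $N$ there are at most $C(N)+1$ maximal runs of failed terms. Counting the completed terms as well, only $O(C(N)+1)=o(\ln N)$ terms contain a bad time. QED

**Corollary.** For every $\varepsilon>0$ there is a one-favorite strategy $X$ such that, in every prediction game and for every rival $P$ whose success rate converges,
$$\mathrm{low}(X)\ge\lim_{n\to\infty}\mathrm{suc}_n(P)-\varepsilon.$$

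*Proof:* Take $X=\mathrm{MI}_\rho$ with $\rho^2\ge1-\varepsilon$. If the limit is positive, $P$ is $\rho$-steady. If it is zero, there is nothing to prove. QED

Nothing is assumed here about the event frequencies or the other rivals. Even $P$ may know when he is imitated and act accordingly.

## 5. A Limitation of All Strategies: The Fourth Power

The exponent 4 might seem to be an artifact of my construction. In fact it belongs to the prediction game itself.

**Theorem 2.** For every $\kappa\in(0,4)$ there is a number $M$ such that the following hold.

2.1. For every strategy $X$ there is a binary game with $M$ rivals in which $\mathrm{low}(X)<\mathrm{low}(P)^\kappa$ for some rival $P$.

2.2. If $X$ is a one-favorite strategy, the game can be chosen so that, in addition, $\mathrm{low}(P)$ is as close to 1 as desired.

The proof forces $X$ into the problem of *online bidding*, whose optimal deterministic ratio is known to be 4 (see Chrobak et al. 2008). I include the standard argument in the form needed.

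**Lemma 4.** For every $C\in(0,4)$ there is a $B\ge1$ such that $z_k\le Bz_0$ whenever positive numbers $z_0,\ldots,z_k$ satisfy
$$z_1+\cdots+z_l\le Cz_{l-1}\qquad(1\le l\le k). \tag{5}$$

*Proof:* Put $S_l:=z_1+\cdots+z_l$, and $r_l:=S_l/S_{l-1}>1$ for $l\ge2$. By (5), $r_2\le C$ and
$$r_{l+1}\le C(1-1/r_l)\le(C/4)\,r_l.$$
So $1<C(C/4)^{k-2}$ if $k\ge2$, which bounds $k$. Finally, (5) gives $z_k\le4^kz_0$. QED

*Proof (Theorem 2):* Choose $\lambda>1$ with $C:=\kappa\lambda^4<4$. Take $B$ from Lemma 4, and $M\ge2$ with $\lambda^M>B$. For a number $\beta>0$ specified below, put $x_i:=\beta\lambda^i$ and $s_i:=\exp(-x_i)$ for $i\ge0$.

The world alternates between *rests* and *attacks*. During a rest all rivals predict correctly. A rest can be made so long that their success rates are as close to 1, and the time as large, as we wish. During an attack $X$ scores 0 in every round, in a way described below.

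Say that $P_i$ *falls* at a time at which his success rate is below $s_i$. Let $J$ be the largest index of a rival who has fallen so far in the current attack, or 0 if there is none. The attack ends after the first of its rounds $n$ for which, with $J$ updated,
$$\mathrm{suc}_n(X)\le s_{J+1}^{\kappa\lambda}. \tag{6}$$
Every attack ends, since $X$ earns nothing during it and $J\le M$.

Consider an attack that starts after time $t_0$. Let $0=j_0<j_1<\cdots<j_k$ be the successive values of $J$, with $j_l$ reached at time $t_l$, and put $z_l:=x_{j_l}$. The attacks will be designed so that
$$\ln(t_l/t_0)\ge(z_1+\cdots+z_l)/\lambda\qquad(1\le l\le k). \tag{7}$$

Let us first see that (7) suffices. At time $t_l-1$ the attack had not ended, $J$ was $j_{l-1}$, and her success rate was at most $t_0/(t_l-1)$. Hence $\ln((t_l-1)/t_0)\le\kappa\lambda^2z_{l-1}$, which is also trivially true if $t_l-1=t_0$. For large $t_0$ it follows that $\ln(t_l/t_0)\le\kappa\lambda^3z_{l-1}$. Together with (7) this gives (5). So $\lambda^{j_k}\le B$, and every attack ends with $J<M$.

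Let $j$ be the largest number which is the final value of $J$ in infinitely many attacks. Then $P_{j+1}$ falls in only finitely many attacks, and his rate does not decrease during rests. Thus $\mathrm{low}(P_{j+1})\ge s_{j+1}$, while (6) gives
$$\mathrm{low}(X)\le s_{j+1}^{\kappa\lambda}<\mathrm{low}(P_{j+1})^\kappa.$$
It remains to design the attacks.

*Attacks for 2.1:* Choose $\beta$ with $\beta(1-1/\lambda)\ge\ln(2M)$, so that $s_i<1/(2M)$ for all $i$. In each round a rival with least absolute success predicts 1, and all others predict 0. The event is the opposite of $X$'s prediction.

Let $b_n$ be the second smallest absolute success among the rivals at time $n$. It is nondecreasing in $n$. In every round up to $n$, whether rest or attack, some rival scores whose previous absolute success was at most $b_n$. Each rival can do this at most $b_n+1$ times, so $n\le M(b_n+1)$. Hence at any time $n\ge2M$ at most one rival has a success rate below $1/(2M)$.

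It follows that $P_{j_l}$ has absolute success at least $t_{l-1}/(2M)$ at time $t_{l-1}$. For $l=1$ the preceding rest ensures this. For $l>1$ it holds because another rival falls at $t_{l-1}$. At time $t_l$ his absolute success is below $s_{j_l}t_l$. Therefore
$$\ln(t_l/t_{l-1})\ge z_l-\ln(2M)\ge z_l/\lambda,$$
and summation gives (7).

*Attacks for 2.2:* Choose $\beta$ so small that $s_M$ is as close to 1 as desired. In each round $X$'s favorite errs and all other rivals are correct. Let each rest last until every rival's error rate is at most $\min_{1\le i\le M}(s_i^{1/\lambda}-s_i)$.

Put $\sigma_l:=\exp(-z_l/\lambda)$. By time $t_l$, the rival $P_{j_l}$ has made more than $(1-s_{j_l})t_l$ errors, and at least $(1-\sigma_l)t_l$ of them belong to the present attack. Only one rival errs per round, so
$$t_l\ge T_l:=t_0+\sum_{r=1}^{l}(1-\sigma_r)t_r.$$
Thus $T_l-T_{l-1}\ge(1-\sigma_l)T_l$, that is, $T_l\ge T_{l-1}/\sigma_l$. Since $T_0=t_0$, this gives (7). QED

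## 6. A Second Limitation: The Square

The other constant of Theorem 1.1 is also exact, and here two rivals suffice.

**Theorem 3.** Let $0<\rho<1$ and $\gamma>\rho^2$. For every strategy $X$ there is a three-valued game with two rivals in which $\mathrm{low}(X)<\gamma\cdot\mathrm{low}(P)$ for some $\rho$-steady rival $P$.

Informally, $P_1$ is modest but dependable, while $P_2$ is excellent unless followed. If $X$ leaves $P_2$ alone, he remains steady. If she follows him until he is not, she pays one factor $\rho$ for the test. Meanwhile $P_1$ builds up a reserve, and she pays a second factor $\rho$ while he spends it.

*Proof:* Choose $\sigma\in(\rho,1)$ with $\sigma^2<\gamma$. For an integer $K\ge1$ put
$$u:=\frac1{K(1+\sigma)},\qquad s:=\sigma u,$$
so that $s+u=1/K$. Take $K$ so large that $s\le\sigma^3$. Round $n$ is played as follows.

- If $a_{n-1}(P_1)<sn$, it is a *floor round*. Both rivals predict 0 and the event is 0.
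- Otherwise $P_1$ predicts 0 and $P_2$ predicts 1. If $X$ does not predict 1, the event is 1.
- If she does predict 1, the round is a *test*. In every $K$th test the event is 0, provided $a_{n-1}(P_1)+1\le un$. If this proviso fails, the round is called *blocked*. In blocked rounds and all remaining tests the event is 2.

By induction, $sn\le a_n(P_1)\le un+1$. So $P_1$ is $\rho$-steady with $\mathrm{low}(P_1)\ge s$. The rival $P_2$ errs exactly in the tests. Let $b_n$ be their number up to time $n$.

The player $X$ can score only in floor rounds, where $P_1$ scores too. If $r$ is the last floor round up to time $t$ (round 1 is one), then
$$a_t(X)=a_r(X)\le a_r(P_1)<sr+1. \tag{8}$$
In particular $\mathrm{low}(X)\le s$.

If $b_n\le(1-\sigma)n$ for all large $n$, then $\mathrm{low}(P_2)\ge\sigma$. So $P_2$ is $\rho$-steady and $\mathrm{low}(X)\le\sigma^3\le\sigma^2\mathrm{low}(P_2)$, as required. Assume therefore that $b_t>(1-\sigma)t$ infinitely often. I claim that for infinitely many $t$,
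$$a_t(X)\le\sigma^2a_t(P_1)+O(1). \tag{9}$$

Case 1, infinitely many rounds are blocked: For a blocked round $t$, with $r$ as in (8),
$$ut-1<a_t(P_1)\le sr+(t-r)/K+2.$$
Since $1/K=s+u$, this gives $r\le\sigma t+O(1)$. By (8), $a_t(X)\le\sigma^2ut+O(1)$, and (9) follows.

Case 2, finitely many rounds are blocked: Then $a_n(P_1)-a_n(X)\ge b_n/K-O(1)$ for all $n$. Take $t$ with $b_t>(1-\sigma)t$. Using (8), $s\le1/K$, and the monotonicity of $n-b_n$, we obtain
$$a_t(X)\le s(r-b_r)+O(1)\le s(t-b_t)+O(1)\le\sigma^2ut+O(1).$$
On the other hand,
$$a_t(P_1)-a_t(X)\ge(1-\sigma)t/K-O(1)=(1-\sigma^2)ut-O(1).$$
These two bounds imply (9).

If there are only finitely many floor rounds, then $\mathrm{low}(X)=0$. Otherwise let $t$ satisfy (9), and let $t'$ be the next floor round. Then $a_{t'}(X)\le a_t(X)+1$ and $a_t(P_1)<st'$, so $\mathrm{suc}_{t'}(X)\le\sigma^2s+O(1/t')$. In either case $\mathrm{low}(X)\le\sigma^2s<\gamma\cdot\mathrm{low}(P_1)$. QED

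A simpler world shows that the qualifications in Theorem 1 are needed even with binary events. It is a relative of the "Simplified Adversarial Offer" of Oesterheld, Demski, and Conitzer (2023).

**Theorem 4.** For every strategy $X$ there is a binary game with two rivals in which $\mathrm{suc}_n(P_1)\to1/2$ and $\mathrm{suc}_n(X)\le\mathrm{suc}_n(P_2)/2$ for all $n$.

*Proof:* Let $P_1$ always predict 0. Before each round, consider how $X$ would respond to the two possible predictions of $P_2$. She predicts 0 in both cases, or 1 in both cases, or different values. This divides the rounds into three classes. Within each class let the events alternate, beginning in the first two classes with the event that makes her wrong. Then $\mathrm{suc}_n(P_1)\to1/2$.

In the first two classes let $P_2$ predict correctly. She is right in at most half of these rounds. In the third class let $P_2$ make the prediction that leads her to err. QED

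Three consequences follow.

1. If $\mathrm{low}(X)\ge1/2$ in this game, then $\mathrm{suc}_n(P_2)\to1$. So one of the two rivals has a limit success above $\mathrm{low}(X)$. Hence the Corollary fails for $\varepsilon=0$, and the exceptional times of Theorem 1.2 cannot be made finite.
2. If $\mathrm{low}(X)>1/4$, then $\mathrm{low}(P_2)>1/2\ge\mathrm{suc}_n(X)$ for all $n$. So no strategy combines the Corollary, for $\varepsilon<1/4$, with Theorem 1.2 for all rivals. A choice such as that of $\rho$ is unavoidable.
3. Either $P_2$ is $\rho$-steady, or $\mathrm{low}(X)\le\rho/2$. So for binary games the best factor against $\rho$-steady rivals lies between $\rho^2$ and $\max(\rho,1/2)$. I do not know its exact value.

## 7. The Cautious Meta-inductivist and the Short Run

Theorem 1 gives no rate of convergence. One may also object that lower success is a fragile standard, since rare lapses suffice to ruin it. For finite pools, a second kind of one-favorite strategy addresses both points, though without the exact constants.

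Let there be $m$ rivals and fix an integer $L\ge1$. Time is cut into consecutive blocks. At the end of block $j$, each rival receives a *grade* $x_j(P)\in[0,1]$. In each block $j>L$, the *cautious meta-inductivist* imitates the first rival $F_j$ who maximizes
$$g_j(P):=\min\bigl(x_{j-L}(P),\ldots,x_{j-1}(P)\bigr).$$
Before that she imitates $P_1$. Her *disappointment* in block $j>L$ is $d_j:=\max(0,\,g_j(F_j)-x_j(F_j))$.

**Lemma 5.** The disappointments of any $L$ consecutive blocks add up to at most $m$.

*Proof:* If $P$ is the favorite in two of these blocks $j<j'$, then $g_{j'}(P)\le x_j(P)$. So the nonempty intervals $(x_j(P),g_j(P))$ belonging to his blocks are disjoint subsets of $[0,1]$. Each rival therefore contributes at most 1. QED

Define the best *sustained* success rate at time $n$ as
$$\mathrm{sus}^K_n:=\max_P\ \min_{n/K\le t\le n}\mathrm{suc}_t(P).$$
For $K=1$ this is the unattainable standard of the momentary leader.

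**Theorem 5.** For every $L\ge1$ there are one-favorite strategies $X$ and $Y$ such that the following hold in every game with $m$ rivals.

5.1. Steady rivals: if $s\le\mathrm{suc}_t(P)\le s+\omega$ for some rival $P$ and all $t$ with $N\le t\le n$, where $0\le s\le 1$ and $\omega\ge0$, then
$$\mathrm{suc}_n(X)\ge s-2L\omega-\frac{2m+1}{L}-\frac{\max(2L,4N)}{n}.$$

5.2. Arbitrary rivals: with $K:=3^{L(L+1)}$, for all $N\ge1$,
$$\sum_{n\le N}\frac1n\max\bigl(0,\ \mathrm{sus}^K_n-\mathrm{suc}_n(Y)\bigr)\le\frac{m+1}{L}\ln N+\ln K.$$

*Proof (Theorem 5.1):* Let the first $L$ blocks be single rounds. For $k\ge0$, cut the *stage* $(L2^k,L2^{k+1}]$ into $L$ blocks of length $2^k$. Grade each rival by his mean score in the block.

A block $(t,t']$ of a stage has $t'-t\ge t/(2L)$. If $N\le t$ and $t'\le n$, then $P$ earns at least $st'-(s+\omega)t$ in it, so his grade is at least $s-2L\omega$.

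Let $k_0\ge1$ be least with $L2^{k_0-1}\ge N$. Stage $k_0$ begins by time $\max(2L,4N)$. In every block $j$ of this or a later stage which ends by time $n$, we have $g_j(F_j)\ge g_j(P)\ge s-2L\omega$. So her mean score there is at least $s-2L\omega-d_j$. By Lemma 5 the disappointments cost at most $m2^k$ in stage $k$, and at most $2mn/L$ in all. An unfinished block costs at most $n/L$. Adding these losses gives the claim.

*Proof (Theorem 5.2):* Put $R:=3^L$ and let block $j$ be $(R^{j-1},R^j]$. Grade each rival by his least success rate during the block.

For $n$ in a block $j>L$, the preceding $L$ blocks lie in $[n/K,n]$. Hence $\mathrm{sus}^K_n\le g_j(F_j)$. Also $\mathrm{suc}_n(Y)\ge x_j(F_j)-R^{j-1}/n$. Her shortfall at $n$ is thus at most $d_j+R^{j-1}/n$, and the block contributes at most $d_j\ln R+1$ to the sum.

The times up to $R^L$ contribute at most $1+L\ln R\le\ln K$. If $N$ lies in block $J>L$, Lemma 5 bounds the remaining contribution by
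$$m\left\lceil\frac{J-L}{L}\right\rceil\ln R+(J-L)\le(J-1)\left(\frac{m\ln R}{L}+1\right).$$
Now use $J-1\le\ln N/\ln R$ and $\ln R\ge L$. QED

## 8. Epistemological Conclusions

### 8.1. What Can Be Guaranteed

Table 1 collects the long-run results. The guarantees hold in all worlds, for all normalized losses and all countable pools.

TABLE 1. LONG-RUN GUARANTEES AGAINST A RIVAL WITH LOWER SUCCESS $s$.

| Rivals covered | Strategy | Guarantee | Limitation of all strategies |
|---|---|---|---|
| All | $\mathrm{MI}_0$ | $s-\varepsilon$ at almost all times, for every $\varepsilon>0$ | Exceptions unavoidable (Theorem 4) |
| All | $\mathrm{MI}_0$ | Lower success $s^4$ | No smaller exponent (Theorem 2) |
| $\rho$-steady | $\mathrm{MI}_\rho$ | Lower success $\rho^2s$ | No larger factor (Theorem 3) |
| Convergent | $\mathrm{MI}_\rho$, $\rho^2\ge1-\varepsilon$ | Lower success $s-\varepsilon$ | $\varepsilon=0$ impossible (Theorem 4) |

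Theorem 2 concerns one exponent for all $s$ and all finite pools. It does not say that $s^4$ is the best bound at each particular $s$. In binary games the weighted-majority bound $2s-1$ is higher for $s$ between about .544 and 1, although it does not promise the full rate $s$ at any time.

Infinite pools are a known difficulty for meta-induction (Arnold 2010; Sterkenburg 2019). They cause none here, because the rivals are compared with the meta-inductivist one at a time.

### 8.2. Reichenbach's Claim

For a frequentist, a method works if its success frequency has a sufficiently high limit. On that understanding the Corollary answers Skyrms's objection for categorical predictions. If any accessible method works, the meta-inductivist works as well, up to a margin she may choose in advance. If working means only that the success rate stays above some level, she can reach that level at almost all times. She needs no compromise predictions, no partners, and no assurance that nature is ignorant of her choices.

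The passage to object-induction goes as before. Suppose the pool is finite, and object-induction has a lower success above the upper success of every other rival. Choose $y$ between these values. In late terms with aspiration at least $y$, $\mathrm{MI}_0$ imitates object-induction, and by the proof of Theorem 1.2 these terms cover almost all times. Whether our record supports such a supposition is a separate question (Sterkenburg 2020; Bakshi, forthcoming), which my theorems do not settle.

Hume's demon can still make every one of her predictions false. But against $\mathrm{MI}_0$ he can do so only in a world in which no accessible method keeps any positive rate of success.

## REFERENCES

Arnold, Eckhart (2010), "Can the Best-Alternative Justification Solve Hume's Problem? On the Limits of a Promising Approach", *Philosophy of Science* 77: 584–593.

Bakshi, Kabir S. (forthcoming), "Identification and Indetermination in the Meta-inductive Approach to Induction", *Philosophy of Science*.

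Cesa-Bianchi, Nicolò, and Gábor Lugosi (2006), *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Chrobak, Marek, Claire Kenyon, John Noga, and Neal E. Young (2008), "Incremental Medians via Online Bidding", *Algorithmica* 50: 455–478.

Cover, Thomas M. (1965), "Behavior of Sequential Predictors of Binary Sequences", in *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 263–272.

de Farias, Daniela Pucci, and Nimrod Megiddo (2006), "Combining Expert Advice in Reactive Environments", *Journal of the ACM* 53: 762–799.

Gold, E. Mark (1967), "Language Identification in the Limit", *Information and Control* 10: 447–474.

Hannan, James (1957), "Approximation to Bayes Risk in Repeated Play", in *Contributions to the Theory of Games*, vol. 3. Princeton, NJ: Princeton University Press, 97–139.

Littlestone, Nick, and Manfred K. Warmuth (1994), "The Weighted Majority Algorithm", *Information and Computation* 108: 212–261.

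Oesterheld, Caspar, Abram Demski, and Vincent Conitzer (2023), "A Theory of Bounded Inductive Rationality", *Electronic Proceedings in Theoretical Computer Science* 379: 421–440.

Reichenbach, Hans (1938), *Experience and Prediction*. Chicago: University of Chicago Press.

——— (1949), *The Theory of Probability*. Berkeley: University of California Press.

Ryabko, Daniil, and Marcus Hutter (2008), "On the Possibility of Learning in Reactive Environments with Arbitrary Dependence", *Theoretical Computer Science* 405: 274–284.

Schurz, Gerhard (2008), "The Meta-inductivist's Winning Strategy in the Prediction Game: A New Approach to Hume's Problem", *Philosophy of Science* 75: 278–305.

——— (2019), *Hume's Problem Solved: The Optimality of Meta-induction*. Cambridge, MA: MIT Press.

Skyrms, Brian (1975), *Choice and Chance: An Introduction to Inductive Logic*. Encino, CA: Dickenson.

Sterkenburg, Tom F. (2019), "The Metainductive Justification of Induction: The Pool of Strategies", *Philosophy of Science* 86: 981–992.

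——— (2020), "The Meta-inductive Justification of Induction", *Episteme* 17: 519–541.
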